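# A degree-dependent interval for line restoration with unit costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study line restoration on a complete graph with $n\ge4$ nodes, unit capacity costs, and a requirement graph without isolated nodes. For unit requirements and fractional capacities, Gendreau, Labbé and Wynants placed the optimal cost between $n/2$ and $\frac{n(n-1)}{2(n-2)}$. We lower the upper end to $\frac n2+\frac{2\Delta+2-n}{2(\Delta-1)}$, where $\Delta>n/2-1$ is the maximum degree of the requirement graph. This value is attained for every such $\Delta\neq n-2$ if disconnected requirement graphs are allowed, and it is within $O(1/n)$ of the worst case over connected ones. A slightly weaker bound holds for arbitrary requirements whose node maxima sum to at least six times the largest requirement. We also solve the fractional problem with unit requirements on every complete multipartite requirement graph, a case those authors left open. For integral capacities and a uniform even requirement $r\le2\Delta-n$, we determine the worst-case cost to within three units.

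**Keywords:** Network synthesis, line restoration, degree conditions, tree metrics.

## 1 Introduction

In the line restoration problem, spare capacity is installed so that the traffic of any one failed edge can be rerouted between its two ends. We consider the case where spare capacity may be placed between any two nodes, at unit cost.

Gomory and Hu [7] solved the corresponding synthesis problem without failures. Its fractional optimum is $R/2$, where $R$ is the sum over all nodes of the largest requirement at the node. Sridhar and Chandrasekaran [12] treated integral capacities. Gendreau, Labbé and Wynants [6] studied restoration with uniform requirements and a connected requirement graph. For unit requirements, their Theorem 1 places the fractional optimum in
$$\left[\frac n2,\ \frac{n(n-1)}{2(n-2)}\right]. \tag{1}$$
They show that the upper end is reached when the maximum degree $\Delta$ of the requirement graph is $n-1$. From Dirac's theorem [4] they deduce that the lower end is reached when $\Delta\le n/2-1$. They also solve the complete multipartite case with two classes or with equal classes, and leave the general case open.

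Chekuri *et al.* [3] give approximation algorithms for backup capacity under general costs. Chandrasekaran *et al.* [2] extend the synthesis problem to multipath flows, and Hirai and Nitta [9] consider tree-metric costs. These works do not address (1), and we know of no later improvement of it. We have not been able to consult the monograph of Wynants [13] on this family of problems.

Our main result, Theorem 1, covers the whole range between the two degree conditions of [6] and removes the assumption of uniform requirements. For unit requirements, $n\ge4$ and $\Delta>n/2-1$, it gives the upper bound
$$\frac n2+\frac{2\Delta+2-n}{2(\Delta-1)} .$$
If $n\ge5$, this is strictly smaller than the upper end of (1) for every $\Delta<n-1$. A lower bound of the same form, in terms of the clique number, shows that it is attained for $\Delta\ne n-2$ when disconnected requirement graphs are allowed. For arbitrary requirements, scaled so that the largest is 1, we obtain a similar bound when $R\ge6$. We also obtain a weighted degree condition under which the optimum is exactly $R/2$. Theorem 2 answers the multipartite question of [6], and Theorem 3 gives a degree bound for integral capacities and uniform even requirements $r\le n-2$.

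The proof of Theorem 1 starts from the dual program, whose optimal solution turns out to define a tree metric. This metric singles out two large cliques of edges whose failure may be ignored, and we build capacities around them. We borrow the uncrossing technique [5], systematic sampling [10], the superposition of cycles from [7], and the uniform solution on a complete graph from [6, Lemma 3].

Section 2 fixes the notation and Section 3 analyses the dual. Section 4 contains the bounds, first for fractional and then for integral capacities. Section 5 lists what remains open.

## 2 Problem description

Let $G=(N,E)$ be the complete graph on $n\ge4$ nodes. The *requirement graph* $G^r=(N,\Gamma)$ consists of the edges to be protected, and each $e\in\Gamma$ has a requirement $r^e>0$. Let $\Gamma_i$ be the set of neighbours of $i$ in $G^r$. We assume throughout that $G^r$ has no isolated node. It need not be connected.

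A *cut* is a nonempty proper subset $S\subset N$. Its complement is $\bar S$, and $\delta(S)$ is the set of edges between $S$ and $\bar S$. For a vector $x$ indexed by nodes or edges, $x(T)$ is the sum of its entries over $T$, and $|x|$ is the sum of all its entries. For $X\subseteq N$, the vector $K_X$ gives capacity 1 to every edge inside $X$.

By the max-flow min-cut theorem, the fractional problem is
$$z_F=\min\bigl\{\,|y| \;:\; y\ge0,\quad y(\delta(S))-y_e\ge r^e\ \text{ for all cuts } S \text{ and all } e\in\delta(S)\cap\Gamma\,\bigr\}. \tag{2}$$
We write $z_I$ for the optimum when $y$ must be integral.

Until Section 4.2, **requirements are scaled so that the largest equals 1**. Define
$$r_i=\max_{j\in\Gamma_i}r^{\{i,j\}},\qquad R=\sum_{i\in N}r_i,\qquad \Delta=\max_{i\in N}\sum_{j\in\Gamma_i}r_j .$$
We call $r_i$ the *weight* of node $i$. At least two nodes have weight 1. An instance is *uniform* if all its requirements equal 1. In that case $R=n$ and $\Delta$ is the maximum degree of $G^r$. Every feasible $y$ satisfies $y(\delta(i))\ge r_i$, so $z_F\ge R/2$.

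## 3 Structure of the dual problem

The dual of (2) has a variable $\lambda_{S,e}\ge0$ for each cut $S$ and each $e\in\delta(S)\cap\Gamma$. With $\chi$ denoting incidence vectors, it reads
$$\max\ \sum\lambda_{S,e}\,r^e\qquad\text{subject to}\qquad\sum\lambda_{S,e}\bigl(\chi^{\delta(S)}-\chi^{e}\bigr)\le\mathbf 1. \tag{3}$$
Two cuts $S,S'$ *cross* if the four *corners*
$$C_1=S\cap S',\quad C_2=S\setminus S',\quad C_3=N\setminus(S\cup S'),\quad C_4=S'\setminus S$$
are nonempty. The pairs $C_1,C_3$ and $C_2,C_4$ are called *opposite*.

**Lemma 1** *Program (3) has an optimal solution in whose support no two cuts cross.*

**Proof**
The feasible region is compact, because $|\delta(S)|\ge2$ for every cut. Choose an optimal solution that minimizes $\sum\lambda_{S,e}|\delta(S)|$. Suppose that $\lambda_{S,e},\lambda_{S',e'}>0$ and that $S,S'$ cross. For opposite corners $C,C'$, let $F$ be the nonempty set of edges joining the other two corners. Then
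$$\chi^{\delta(S)}+\chi^{\delta(S')}=\chi^{\delta(C)}+\chi^{\delta(C')}+2\chi^{F}. \tag{4}$$

Suppose first that there are opposite corners $C,C'$ such that $e$ has an end in $C$ and $e'$ has an end in $C'$. Move a small amount from $\lambda_{S,e},\lambda_{S',e'}$ to $\lambda_{C,e},\lambda_{C',e'}$. By (4), the solution remains feasible, and its value is unchanged.

This case always occurs if $e$ does not join opposite corners. Indeed, $e$ then joins $C_1$ to $C_4$ or $C_2$ to $C_3$, while $e'$ has an end in each of $C_2\cup C_3$ and $C_1\cup C_4$. By symmetry, it occurs if $e'$ does not join opposite corners. It also occurs if both edges join the same opposite pair.

In the remaining case, $e$ joins opposite corners $C,C'$ and $e'\in F$. We may assume $r^e\ge r^{e'}$. Move a small amount to $\lambda_{C,e},\lambda_{C',e}$ instead. By (4),
$$\chi^{\delta(C)}+\chi^{\delta(C')}-2\chi^e\le\chi^{\delta(S)}+\chi^{\delta(S')}-\chi^e-\chi^{e'},$$
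so feasibility is preserved, and the value does not decrease.

In both cases $\sum\lambda_{S,e}|\delta(S)|$ strictly decreases, a contradiction. ∎

Fix such a solution $\lambda$. A *side* is a cut in its support, or the complement of such a cut. Put
$$d(i,j)=\sum_{(S,e):\,S\text{ separates }i,j}\lambda_{S,e}.$$
A family of pairwise non-crossing cuts is represented by the edges of a tree on whose vertices the nodes of $N$ are placed [5]. Hence $d$ is a distance in a weighted tree, and we use two consequences.

First, a depth-first traversal gives a cyclic order of $N$ in which **every side is an arc**. Second, $d$ satisfies the four-point inequality [1]:
$$d(i,j)+d(v,v')\le\max\{d(i,v)+d(j,v'),\ d(i,v')+d(j,v)\}. \tag{5}$$

Call an edge $\{i,j\}$ *safe* if $d(i,j)\le1$, and *unsafe* otherwise. For $y\ge0$ define
$$\operatorname{res}(y,S)=y(\delta(S))-\max\{y_e: e\in\delta(S)\text{ unsafe}\},$$
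where the maximum of the empty set is 0. This quantity is nonnegative and is the same for $S$ and $\bar S$. As a function of $y$ it is superadditive and positively homogeneous, hence concave.

**Lemma 2** *Every edge outside $\Gamma$ is safe. Moreover, $z_F\le|y|$ for every $y\ge0$ such that*
$$\operatorname{res}(y,S)\ge\min\Bigl\{\max_{i\in S}r_i,\ \max_{j\in\bar S}r_j\Bigr\}\qquad\text{for all sides } S. \tag{6}$$

**Proof**
Let $\mu_f=\sum_S\lambda_{S,f}$, with $\mu_f=0$ for $f\notin\Gamma$. The constraints of (3) say that $d(f)-\mu_f\le1$, which gives the first claim. For $e\in\delta(S)\cap\Gamma$, the right-hand side of (6) is at least $r^e$. Therefore
$$|y|\ \ge\sum_{f\text{ safe}}d(f)y_f+\sum_{f\text{ unsafe}}(d(f)-\mu_f)y_f\ \ge\sum\lambda_{S,e}\operatorname{res}(y,S)\ \ge\sum\lambda_{S,e}r^e=z_F.\qquad∎$$

A vector satisfying (6) need not be feasible for (2). We use it only to bound $z_F$.

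Let $B_i=\{j: d(i,j)\le1\}$. By Lemma 2, $B_i\supseteq N\setminus\Gamma_i$, so
$$r(B_i)\ge R-\Delta\qquad\text{for all } i\in N. \tag{7}$$
Choose $v,v'$ maximizing $d(v,v')$, and set
$$B=B_v,\qquad B'=B_{v'},\qquad W=B\cap B',\qquad Z=N\setminus(B\cup B'),\qquad b=r(W).$$
The safe edges form essentially a leaf power in the sense of [11], and the next lemma is an elementary property of such graphs.

**Lemma 3** *All edges inside $B$, all edges inside $B'$, and all edges with an end in $W$ are safe.*

**Proof**
In (5), bound $d(i,v')$ and $d(j,v')$ by $d(v,v')$. This gives $d(i,j)\le\max\{d(i,v),d(j,v)\}$, which proves the claim for $B$. The claim for $B'$ is symmetric. Bounding $d(j,v)$ and $d(j,v')$ instead gives $d(i,j)\le\max\{d(i,v),d(i,v')\}$, which proves the claim for $W$. ∎

## 4 Solutions of the unit cost problem

### 4.1 Fractional capacities

We construct capacity vectors as averages over random node sets, obtained by two forms of systematic sampling [10].

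*Sampling on a line.* Given $V\subseteq N$, place half-open intervals of lengths $r_i$, $i\in V$, consecutively from 0. Draw $\tau$ uniformly from $[0,1)$, and select the nodes whose interval meets $\tau+\mathbb Z$. Node $i$ is selected with probability $r_i$, and exactly $\lceil r(V)-\tau\rceil$ nodes are selected.

This already extends (1) to arbitrary requirements, with an explicit solution.

**Proposition 1** *If $R\ge3$, then $\displaystyle \frac R2\le z_F\le\frac R2\Bigl(1+\frac1{\lfloor R\rfloor-2}\Bigr)$.*

**Proof**
Sample $X$ from $N$ on a line, so that $|X|\ge\lfloor R\rfloor$, and let $y=\mathbb E\,[K_X/(|X|-2)]$. Its cost is $\frac12\mathbb E\bigl[|X|\,(1+1/(|X|-2))\bigr]$, which is within the stated bound.

Fix a node $i_0$ of weight 1. It always belongs to $X$. Given $e\in\delta(S)\cap\Gamma$, let $i$ be the end of $e$ that the cut separates from $i_0$. Whenever $i\in X$, at least $|X|-2$ edges inside $X$ other than $e$ lie in $\delta(S)$. Hence $y(\delta(S))-y_e\ge r_i\ge r^e$. ∎

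To bring in the degree, we first dispose of the case where $W$ is heavy. Below, a cycle on two nodes means a doubled edge.

**Lemma 4** *If $b\ge r(Z)+2$ or $b\ge R/2$, then $z_F=R/2$.*

**Proof**
In the first case, sample $W$, $Z$, $B\setminus W$ and $B'\setminus W$ on four lines with the same $\tau$, and let $X$ be the set of selected nodes. Then $|X\cap W|\ge|X\cap Z|+2$. By Lemma 3, $X\setminus W$ can be partitioned into at most $|X\cap Z|+2$ safe paths.

In the second case, sample $W$ and $N\setminus W$ with the same $\tau$. Then $|X\cap W|\ge|X\setminus W|$, and we regard each node of $X\setminus W$ as a path.

In both cases $|X|\ge2$, and the nodes of $X\cap W$ suffice to join the paths into a safe cycle through $X$. Give capacity $1/2$ to each edge of this cycle, and let $y$ be the expected capacity vector. Then $|y|=R/2$. If a cut $S$ separates $i$ from a node of weight 1, then $\operatorname{res}(y,S)\ge\Pr(i\in X)=r_i$. Thus (6) holds, and Lemma 2 applies. ∎

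*Sampling on a circle.* Let $x\in[0,1]^N$ with $\kappa=\lfloor|x|\rfloor\ge1$. Place half-open arcs of lengths $x_i$ on a circle of length $|x|$, in the cyclic order of Section 3. Choose $\kappa$ equally spaced points, rotated uniformly at random, and let $X(x)$ be the set of nodes whose arc contains a point. The spacing is at least 1, so $|X(x)|=\kappa$.

Since a side $S$ is an arc, $J=|X(x)\cap S|$ is always the floor or the ceiling of its mean $\kappa x(S)/|x|$. Consequently,
$$\mathbb E\,g(J)=g\bigl(\kappa x(S)/|x|\bigr)\quad\text{whenever $g$ is affine between consecutive integers.} \tag{8}$$

**Lemma 5** *Let $x\in[0,1]^N$ with $\kappa=\lfloor|x|\rfloor\ge3$, and let $Q(x)=\dfrac{|x|}{\kappa(\kappa-2)}\,\mathbb E\,K_{X(x)}$. Then*
$$2|Q(x)|=|x|+\frac{|x|}{\kappa-2}.$$
*Moreover, if $S$ is a side, $\sigma=\min\{x(S),x(\bar S)\}$, and $t$ is an integer with $1\le t\le|x|/2$, then*
$$\operatorname{res}(Q(x),S)\ge\tfrac12\bigl(\min\{\sigma,1\}+\min\{\sigma,t\}\bigr).$$

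**Proof**
The cost follows from $|K_{X(x)}|=\kappa(\kappa-1)/2$. Assume $x(S)=\sigma$. Then $J\le\lceil\kappa/2\rceil$, so $\kappa-J\ge\lfloor\kappa/2\rfloor\ge t$. For $1\le j\le\kappa/2$ we have
$$j(\kappa-j)-1-\tfrac12(j+1)(\kappa-2)=(j-1)\bigl(\tfrac\kappa2-j\bigr)\ge0 .$$
When $J\ge1$, apply this with $j=\min\{J,\kappa-J\}\ge\min\{J,t\}$. It follows that, for every value of $J$,
$$\frac{\operatorname{res}(K_{X(x)},S)}{\kappa-2}\ge\tfrac12\bigl(\min\{J,1\}+\min\{J,t\}\bigr).$$
Take expectations using (8), and multiply by $|x|/\kappa\ge1$. ∎

For the next two lemmas, assume that the instance is uniform or that $R\ge6$. Assume also that Lemma 4 does not apply, that is,
$$b<r(Z)+2\qquad\text{and}\qquad b<R/2. \tag{9}$$
Let $a$ be the vector equal to $r_i$ for $i\notin W$ and to 0 on $W$, so that $|a|=R-b>R/2\ge2$. Put
$$k=\max\{0,\ \lfloor R-\Delta-b\rfloor-1\},\qquad D=|a|-k,\qquad c=D-k .$$
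Choose nonnegative vectors $u,u'$ with $u+u'\le a$ and $|u|=|u'|=k+1$, as follows.

- If $k\ge1$, take $u$ supported on $B\setminus W$ and $u'$ supported on $B'\setminus W$. This is possible by (7).
- If $k=0$, take $u=u'=a/|a|$.

In either case, $X(u)$ and $X(u')$ each have $k+1$ nodes and each span only safe edges. Let $\zeta=a-u-u'$, so that $c=|\zeta|+2$.

If $k\ge1$, then $c\ge r(Z)+2$. If $k=0$, then $c=|a|>R/2$. By (9), $c>b$ in both cases, and therefore
$$2D-R=c-b>0. \tag{10}$$
In particular $D\ge3$: either $D>R/2\ge3$, or the instance is uniform and $D$ is an integer larger than $n/2\ge2$.

Call a side $S$ *light* if $a(S)\le|a|/2$. Every side is light or has a light complement. We first serve the nodes outside $W$.

**Lemma 6** *There is a vector $y^0\ge0$ such that $2|y^0|\le|a|+\dfrac{c}{\lfloor D\rfloor-2}$ and $\operatorname{res}(y^0,S)\ge\min\{a(S),1\}$ for every light side $S$.*

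**Proof**
*Construction.* Fix $i$ with $\zeta_i>0$. Two light sides containing $i$ cannot cover $N$, because $a_i>0$. As they do not cross, they are nested. We can therefore order $N$, starting with $i$, so that every light side containing $i$ is an initial segment.

If $k\ge1$, then $a(B_i)\ge k+1$ by (7). Scan the restriction of $a$ to $B_i$ in this order, discard the first unit of weight, and keep the next $k$ units. Call the resulting vector $s^i$. If $k=0$, let $s^i=0$. In both cases $s^i\le a$, $|s^i|=k$, $s^i_i=0$, and
$$s^i(S)\le\max\{a(S)-1,\,0\}\qquad\text{for every light side } S\ni i. \tag{11}$$
Let $T^i$ be the star that gives capacity $s^i_j$ to the edge $\{i,j\}$. It uses only safe edges. Note that $|a-s^i|=D\ge3$, and define $y^0$ by
$$D\,y^0=\mathbb E\,K_{X(u)}+\mathbb E\,K_{X(u')}+2Q(a)+\sum_{i:\,\zeta_i>0}\zeta_i\bigl(T^i+Q(a-s^i)\bigr). \tag{12}$$

*Cost.* Let $\kappa=\lfloor D\rfloor$. We have $|a|/(\lfloor|a|\rfloor-2)=(D+k)/(\kappa+k-2)\le D/(\kappa-2)$. By Lemma 5 and $|\zeta|=D-k-2$,
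$$2D|y^0|\le2k(k+1)+2(D+k)+|\zeta|(2k+D)+\frac{(2+|\zeta|)D}{\kappa-2}=D(D+k)+\frac{cD}{\kappa-2}.$$
This is the claimed bound.

*Cuts.* Let $S$ be light, with $\sigma=a(S)>0$. By superadditivity, we may add the contributions to $\operatorname{res}(\cdot,S)$ of the terms of (12). We split them into two groups.

The first group consists of all the terms $\zeta_iQ(a-s^i)$ and the stars $\zeta_iT^i$ with $i\notin S$. Since $(a-s^i)(\bar S)\ge|a|/2-k\ge1$, Lemma 5 with $t=1$ gives
$$\operatorname{res}(Q(a-s^i),S)\ge\min\{\sigma-s^i(S),\,1\}.$$
If $i\in S$, this is at least $\min\{\sigma,1\}$ by (11). If $i\notin S$, the star $T^i$ adds $s^i(S)$, and the sum is again at least $\min\{\sigma,1\}$. The first group thus contributes at least $|\zeta|\min\{\sigma,1\}$.

We claim that the remaining terms contribute at least $(k+2)\min\{\sigma,1\}$. By Lemma 5 with $t=k+1$, the term $2Q(a)$ contributes at least
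$$\min\{\sigma,1\}+\min\{\sigma,k+1\}. \tag{13}$$
This proves the claim when $\sigma\ge k+1$.

Let $\sigma<k+1$, and define $\varphi(x)=\min\{kx,\ k+1-x\}$ on $[0,k+1]$. This function is concave, vanishes at 0, and is affine between consecutive integers. It also satisfies $\varphi(j)\le j(k+1-j)$ at integers $j$. By (8) and concavity, $\mathbb E K_{X(u)}$ contributes at least
$$\varphi(u(S))\ge u(S)\,\varphi(\sigma)/\sigma,$$
and likewise for $u'$. For $i\in S$, inequality (11) shows that $T^i$ contributes
$$s^i(\bar S)\ge\min\{k,\ k+1-\sigma\}\ge\varphi(\sigma)/\sigma .$$
Since $u(S)+u'(S)+\zeta(S)=\sigma$, the two cliques and the stars $\zeta_iT^i$ with $i\in S$ together contribute at least $\varphi(\sigma)$. Adding (13) gives $(k+2)\sigma$ if $\sigma\le1$, and $k+2$ if $\sigma\ge1$. The claim follows.

As $|\zeta|+k+2=D$, we conclude that $\operatorname{res}(y^0,S)\ge\min\{\sigma,1\}$. ∎

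We now use the nodes of $W$ as relays. This supplies their own capacity and reduces the excess cost of $y^0$ at the same time.

**Lemma 7** *Under the same assumptions, $\displaystyle z_F\le\frac R2+\frac{2D-R}{2(\lfloor D\rfloor-2)}$.*

**Proof**
If $W=\emptyset$, then $a=(r_i)_{i\in N}$, $c=2D-R$, and $y^0$ satisfies (6). The result then follows from Lemmas 2 and 6. So let $b>0$.

Choose $w\in W$ with probability $r_w/b$, independently of $X(u)$ and $X(u')$. Install the following capacities, adding them where they overlap:

- $1/2$ on each edge of a cycle through $X(u)\cup\{w\}$;
- $1/2$ on each edge of a cycle through $X(u')\cup\{w\}$;
- $\zeta_i$ on the edge $\{w,i\}$, for each $i\notin W$.

All these edges are safe. Let $y^1$ be the expected capacity vector. Its cost is $k+2+|\zeta|=D$.

Fix $w$, and let $U$ be a side not containing $w$. By (8), the expected capacity across $U$ is at least
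$$g(U)=\min\{u(U),1\}+\min\{u'(U),1\}+\zeta(U)\ \ge\ \min\{a(U),1\}.$$

Set $\theta=b/c$, which lies in $(0,1)$ by (10), and let $y=(1-\theta)y^0+\theta y^1$. We verify (6) for a light side $S$, with $\sigma=a(S)$. If $\sigma\ge1$, then $g(S)\ge1$ and $g(\bar S)\ge1$, so $\operatorname{res}(y,S)\ge1$.

Suppose that $\sigma<1$. Then $g(S)=\sigma$, and subadditivity gives $g(\bar S)\ge g(N)-g(S)=c-\sigma$. The node $w$ lies in $S$ with probability $r(S\cap W)/b$. Using Lemma 6 and $c\ge2$, we obtain
$$\operatorname{res}(y,S)\ \ge\ \sigma+\theta\,\frac{r(S\cap W)}{b}\,(c-2\sigma)\ \ge\ \sigma+r(S\cap W)(1-\sigma).$$
For $i\in S\setminus W$, this is at least $\sigma\ge r_i$. For $i\in S\cap W$, it is at least $\sigma+r_i(1-\sigma)\ge r_i$. Hence (6) holds.

Finally, $2|y^1|=2D=|a|+c$, so
$$2|y|\le|a|+\theta c+\frac{(1-\theta)c}{\lfloor D\rfloor-2}=R+\frac{c-b}{\lfloor D\rfloor-2}.$$
Lemma 2 and (10) complete the proof. ∎

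We can now prove the main result.

**Theorem 1** *Let $n\ge4$, let $G^r$ have no isolated node, and let the largest requirement be 1.*

*(a) If $2\Delta+2\le R$, then $z_F=R/2$.*

*(b) If the instance is uniform and $2\Delta+2>n$, then*
$$\frac n2\le z_F\le\frac n2+\frac{2\Delta+2-n}{2(\Delta-1)} .$$

*(c) For arbitrary requirements with $R\ge6$ and $2\Delta+2>R$,*
$$\frac R2\le z_F\le\frac R2+\frac{2\Delta+4-R}{2(\Delta-1)} .$$

**Proof**
By (7), $b-r(Z)=r(B)+r(B')-R\ge R-2\Delta$. Under the hypothesis of (a) this is at least 2, and Lemma 4 applies.

For (b) and (c) we may assume (9), since otherwise $z_F=R/2$ by Lemma 4. Recall that $D=R-b-k$.

In case (b), the number $R-\Delta-b$ is an integer. Hence $k\ge R-\Delta-b-1$, and $D$ is an integer with $3\le D\le\Delta+1$. Lemma 7 gives
$$z_F-\frac n2\le1-\frac{n-4}{2(D-2)}\le1-\frac{n-4}{2(\Delta-1)}=\frac{2\Delta+2-n}{2(\Delta-1)} .$$

In case (c), we have $k>R-\Delta-b-2$. Together with (10), this gives $3<D<\Delta+2$. Since $\lfloor D\rfloor-2>D-3$, Lemma 7 gives
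$$z_F-\frac R2\le1-\frac{R-6}{2(D-3)}\le1-\frac{R-6}{2(\Delta-1)}=\frac{2\Delta+4-R}{2(\Delta-1)} .\qquad∎$$

The lower end of (1) can be raised by an expression of the same form.

**Proposition 2** *If the instance is uniform and $G^r$ contains a clique on $\omega\ge3$ nodes, then*
$$z_F\ge\frac n2+\frac{2\omega-n}{2(\omega-2)} .$$

**Proof**
Let $C$ be the clique, let $y$ be feasible, and put $t_i=y(\delta(i))-1\ge0$. For $i,j\in C$, the failure of $\{i,j\}$ forces $y_{ij}\le t_i$. Summing the degrees over $C$, we get
$$\omega+t(C)\le(\omega-1)\,t(C)+(n-\omega)+t(N\setminus C).$$
Hence $2\omega-n\le(\omega-2)\,t(N)$. The result follows because $2|y|=n+t(N)$. ∎

**Corollary 1** *Consider uniform instances with $n$ nodes and maximum degree $\Delta>n/2-1$.*

*(i) If $\Delta\ne n-2$, the upper bound of Theorem 1(b) is attained by some requirement graph, possibly disconnected.*

*(ii) If $\Delta\ge3$, some connected requirement graph comes within $\frac{n-4}{2(\Delta-1)(\Delta-2)}=O(1/n)$ of that bound.*

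*(iii) If $n\ge5$, an instance attains the upper end of (1) if and only if $\Delta=n-1$.*

**Proof**
For (i), take a clique on $\Delta+1$ nodes and a disjoint path on the remaining nodes, if there are any. For (ii), take a clique on $\Delta$ nodes and attach to one of them a path through the remaining nodes. In both cases, apply Proposition 2.

In (iii), sufficiency is [6, Corollary 2]. Necessity holds because the bound $\frac n2+1-\frac{n-4}{2(\Delta-1)}$ is strictly increasing in $\Delta$ and equals the upper end of (1) at $\Delta=n-1$. ∎

Table 1 compares the two upper bounds.

| $\Delta$ | 50 | 55 | 60 | 75 | 99 |
|---|---|---|---|---|---|
| Upper end of (1) | 50.510 | 50.510 | 50.510 | 50.510 | 50.510 |
| Theorem 1(b) | 50.020 | 50.111 | 50.186 | 50.351 | 50.510 |

Table 1: Upper bounds for uniform instances with $n=100$. The lower bound $n/2$ equals 50.

We turn to complete multipartite requirement graphs. The optimum depends only on $n$ and the size of the smallest class. The lower bound below is the bipartite value of [6, Proposition 7]. The new point is that it can still be reached when the other classes are separated from each other.

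**Theorem 2** *Let the instance be uniform, and let $G^r$ be complete multipartite with classes $N_1,\dots,N_q$ of sizes $n_1\le\dots\le n_q$, where $q\ge2$. Put $m=n_1(n-n_1)$. Then*
$$z_F=\frac{nm}{2(m-1)} .$$
*An optimal solution gives capacity $\frac1{m-1}$ to every edge between two classes, and capacity $\frac{m-n+n_h}{(m-1)(n_h-1)}$ to every edge inside $N_h$.*

**Proof**
Note that $m-n+1=(n_1-1)(n-n_1-1)\ge0$, and that this number vanishes if some class is a single node. The proposed solution satisfies
$$(m-1)\,y=K_N+\sum_{h:\,n_h\ge2}\frac{m-n+1}{n_h-1}\,K_{N_h}.$$
In this vector every node has degree $m$, so $y$ has the stated cost. A cut that splits a class has capacity at least $(n-1)+(m-n+1)=m$. A cut $S$ that is a union of classes has capacity $|S|(n-|S|)\ge m$. A failure removes one unit, so $y$ is feasible.

Conversely, let $y$ be feasible and put $Y=y(\delta(N_1))$. All $m$ edges of $\delta(N_1)$ belong to $\Gamma$. Averaging the constraints $Y-y_e\ge1$ over them gives $Y\ge m/(m-1)$. At each node $i$, average the constraints $y(\delta(i))\ge1+y_e$ over the edges $e\in\delta(i)\cap\delta(N_1)$. Summing over all nodes, we obtain
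$$2|y|\ge n+\frac Y{n-n_1}+\frac Y{n_1}=n+\frac{nY}m\ge\frac{nm}{m-1} .\qquad∎$$

### 4.2 Integral capacities

In this subsection all requirements equal a positive integer $r$, and $\Delta$ is the ordinary maximum degree of $G^r$. For $r\le n-2$, the construction of [6] costs $\lceil n(r+1)/2\rceil$, whatever the requirement graph. We show that, for even $r$, the excess over $nr/2$ is governed by the quantity $2\Delta+2-n$ of Theorem 1.

We use two classical results. A connected graph with $\nu$ nodes and minimum degree at least $\eta$ has a path with $\min\{2\eta,\nu-1\}$ edges [4]. For $h\ge r+2$, there is a simple $(r+1)$-connected graph with $h$ nodes and $\lceil h(r+1)/2\rceil$ edges [8]. The latter graphs are also the basis of the construction in [6].

**Theorem 3** *Let $r\le n-2$ be even, and let $h=\max\{2\Delta+2-n,\ r+2\}$. Then*
$$z_I\le\frac{nr}2+\Bigl\lceil\frac h2\Bigr\rceil+2 .$$
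*If $G^r$ contains a clique on $\omega\ge2$ nodes, then $z_I\ge\frac{nr}2+\bigl\lceil\frac{2\omega-n}2\bigr\rceil$. In particular, when $r\le2\Delta-n$, some connected requirement graph of maximum degree $\Delta$ comes within three units of the upper bound.*

**Proof**
*Construction.* The complement of $G^r$ has minimum degree $\eta=n-1-\Delta$, and $0\le n-h\le\min\{2\eta,n-1\}$. If this complement is connected, it has a path with $n-h$ edges. Otherwise it has two disjoint paths with $\eta$ edges each, which we shorten to a total of $n-h$ edges. In both cases $N$ is partitioned into $h$ paths that avoid $\Gamma$, and at most two of them have more than one node.

Take an $(r+1)$-connected graph $H$ as above whose vertices are these paths, and give capacity 1 to its edges. For each nontrivial path, with ends $s$ and $t$, do the following:

- distribute its edges in $H$ between $s$ and $t$, giving at least $r/2$ to each;
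- give capacity $r/2$ to every edge of the path;
- add one unit of capacity to $\{s,t\}$.

The cost is at most $\lceil h(r+1)/2\rceil+(n-h)r/2+2$, which is the stated bound. Every edge of $\Gamma$ has capacity at most 1.

*Feasibility.* If a cut leaves all path ends on one side, it crosses some path twice. It then has capacity at least $r$ on edges outside $\Gamma$. For every other cut, it suffices to show that the capacity is at least $r+1$. Call a path *split* if the cut separates its ends. A split path contributes at least $r/2+1$, counting the extra unit on $\{s,t\}$.

If two paths are split, the capacity is at least $r+2$. If none is split, the cut induces a cut of $H$, whose capacity is at least $r+1$. Suppose that exactly one path is split. If the ends of the other paths lie on both sides, they contribute at least $r$ more, because $H$ minus a vertex is $r$-connected. Otherwise one end of the split path is separated from the ends of all the other paths, and its edges in $H$ contribute at least $r/2$ more.

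*Lower bound.* Let $C$ be the clique, let $y$ be feasible and integral, and put $t_i=y(\delta(i))-r\ge0$. Let $C_0=\{i\in C:t_i=0\}$, so that $t(C)\ge\omega-|C_0|$. A node of $C_0$ has no capacity on edges inside $C$. Hence $r|C_0|\le r(n-\omega)+t(N\setminus C)$, which implies $t(N\setminus C)\ge|C_0|-(n-\omega)$. Thus $2|y|-nr=t(N)\ge2\omega-n$.

Finally, if $r\le2\Delta-n$, then $h=2\Delta+2-n$. The connected graph of Corollary 1(ii) has a clique on $\Delta$ nodes, so its optimum is at least $nr/2+\lceil h/2\rceil-1$. ∎

## 5 Conclusion

The interval of Gendreau, Labbé and Wynants is the extreme case $\Delta=n-1$ of a family of bounds indexed by the maximum degree of the requirement graph. These bounds extend, with a small loss, to non-uniform requirements with $R\ge6$. The uniform fractional problem also has a closed-form solution on every complete multipartite requirement graph.

Three questions remain open. The exact worst case for connected requirement graphs, and for $\Delta=n-2$, is determined here only up to $O(1/n)$. We do not know the best constant that can replace 4 in Theorem 1(c); Corollary 1 shows that it is at least 2. Finally, Theorem 3 does not cover odd requirements.

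## References

[1] Buneman, P. 1974. A Note on the Metric Properties of Trees. *J. Combin. Theory Ser. B* 17, 48-50.

[2] Chandrasekaran, R., K.P.K. Nair, Y.P. Aneja, S.N. Kabadi. 2004. Multi-Terminal Multipath Flows: Synthesis. *Discrete Appl. Math.* 143, 182-193.

[3] Chekuri, C., A. Gupta, A. Kumar, J. Naor, D. Raz. 2005. Building Edge-Failure Resilient Networks. *Algorithmica* 43, 17-41.

[4] Dirac, G.A. 1952. Some Theorems on Abstract Graphs. *Proc. London Math. Soc.* 2, 69-81.

[5] Edmonds, J., R. Giles. 1977. A Min-Max Relation for Submodular Functions on Graphs. *Ann. Discrete Math.* 1, 185-204.

[6] Gendreau, M., M. Labbé, C. Wynants. 2000. Network Synthesis with Non-Simultaneous Single Commodity Flow Requirements. Publication CRT-2000-21, *Centre de recherche sur les transports, Montréal.*

[7] Gomory, R.E., T.C. Hu. 1961. Multi-Terminal Network Flows. *J. Soc. Indust. Appl. Math.* 9, 551-570.

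[8] Harary, F. 1962. The Maximum Connectivity of a Graph. *Proc. Nat. Acad. Sci. USA* 48, 1142-1146.

[9] Hirai, H., M. Nitta. 2017. On Integer Network Synthesis Problem with Tree-Metric Cost. arXiv:1706.08015.

[10] Madow, W.G. 1949. On the Theory of Systematic Sampling, II. *Ann. Math. Statist.* 20, 333-354.

[11] Nishimura, N., P. Ragde, D.M. Thilikos. 2002. On Graph Powers for Leaf-Labeled Trees. *J. Algorithms* 42, 69-108.

[12] Sridhar, S., R. Chandrasekaran. 1992. Integer Solution to Synthesis of Communication Networks. *Math. Oper. Res.* 17, 581-585.

[13] Wynants, C. 2001. *Network Synthesis Problems.* Kluwer Academic Publishers.
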